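# On the Information Left by a Stochastically Stable Latent Process in Systems of State Space SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent state space stochastic differential equations (SDEs) whose latent processes are linear and tend to zero almost surely. They are observed through a saturating response function, in white noise, on a window that opens at a late time $a$. We ask how many individuals are needed to learn the latent drift. The threshold is $n=e^{\rho a+o(a)}$, with $\rho$ given explicitly by the moment Lyapunov function of the latent SDE. There are two phases. At the threshold, the limit experiment is a Gaussian shift in one phase and a Poisson process with power-law intensity in the other. Above the threshold, however slightly, the maximum likelihood estimator is asymptotically normal and efficient. The posterior for a fixed prior remains inconsistent until $n$ grows by a further factor of order $\log a$, and we find the sharp constant.

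## 1. Introduction

A state space SDE describes an observed process whose drift depends on a hidden diffusion. Systems of such equations, one for each individual, arise in population pharmacokinetics and pharmacodynamics; see Donnet and Samson (2013). Likelihood asymptotics are available for many directly observed individuals (Delattre, Genon-Catalot and Samson, 2013). They are also available for one long record with an ergodic hidden component; see Kutoyants (2004) and, recently, Gaudlitz and Gökalp (2026).

Maitra and Bhattacharya (2015), henceforth MB, proposed a different regime. Their latent process is stochastically stable, that is, it tends to zero almost surely. Their likelihood uses a window $[a_T,b_T]$ with $a_T\to\infty$. They also let the number $n$ of individuals grow, without relating it to $a_T$. Their information matrix involves only the observational drift, because their assumption (H11)(vi) makes the latent drift flat at the true parameter.

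This raises a question. When the window opens, a typical latent process has all but disappeared, although in a large population a few have not. *How large must the population be, as a function of the delay, for the latent drift to be learnable, and how do classical and Bayesian inference behave when it is barely large enough?*

We answer this for linear latent SDEs of any dimension. Suppose, for instance, that the latent process is $\exp(W(t)-\mu t)$, and that the response vanishes to order $q$ at zero and saturates at height $A$. Then a delay $a$ requires $e^{\rho a+o(a)}$ individuals, where

$$
\rho=\min\Big\{\mu^2-(\mu-q)_+^2,\ \ \frac{\mu^2}{2}\Big(1+\frac{\mu^2}{A^2}\Big)\Big\}. \tag{1.1}
$$

The first term comes from pooling very many weak records. The second comes from a few individuals whose latent process survives far into the window.

The closest earlier results concern sparse mixtures. Ingster (1997) and Donoho and Jin (2004) studied the detection boundary for sparse normal means. Cai and Wu (2014) and Kotekal (2021) treated general mixtures through Hellinger distances and large deviations. Non-Gaussian infinitely divisible limits on the boundary go back to Ingster, and Ditzhaus and Janssen (2018) classify them. Battey, McCullagh and Xiang (2024) relate the boundary behaviour of the maximum likelihood estimator (MLE) to the tail index of the density ratio. Exponential sample sizes and stable laws also occur for sums of directly observed random exponentials (Ben Arous, Bogachev and Molchanov, 2005).

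The mixture results take the distribution of the one-observation likelihood ratio as their input. Here that ratio is an integral over latent paths with no closed form, and finding its distribution is the main problem. We first use large deviations to locate the latent paths that matter. Exact Girsanov and Cameron–Martin identities then turn these exponential estimates into ratio limit theorems, for the likelihood ratio and for its parameter derivative. We know of no earlier result on the threshold, or on inference near it, for these models.

Section 2 describes the model, Section 3 states the results, and Section 4 lists the assumptions. Section 5 approximates the likelihood. Sections 6, 7 and 8 treat the threshold, the MLE and the posterior, and Section 9 concludes. Five lemmas are proved in the supplement.

## 2. Systems of state space SDEs observed after a delay

### 2.1 The model

For $i=1,\dots,n$, let

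$$
\begin{aligned}
dY_i(t)&=\phi_Y\,b_Y(X_i(t))\,dt+dW_{Y,i}(t),\\
dX_i(t)&=(B_0-\theta I)X_i(t)\,dt+X_i(t)\,dW_i(t)+\sum_{j=1}^J B_jX_i(t)\,d\tilde W_{ij}(t).
\end{aligned} \tag{2.1}
$$

The Wiener processes are scalar and independent, and $X_i(0)=x_0\in\mathbb R^d\setminus\{0\}$. Everything is known except the real parameter $\theta$, which plays the role of $\phi_X$ in MB. Its true value is $\theta_0$.

We observe the increments of the $Y_i$ on $[a,b]$, which generate a $\sigma$-algebra $\mathcal F_{n,a}$. The level $Y_i(a)$, a cumulative record of the unobserved period, is not available. All limits are taken as $a\to\infty$, and $n=n(a)$ is arbitrary.

### 2.2 The likelihood

Drop the index $i$, and put

$$
f=\phi_Y(b_Y-b_Y(0)),\qquad S(t)=f(X(t)),\qquad y(t)=Y(t)-Y(a)-\phi_Yb_Y(0)(t-a).
$$

Let $P_\theta$ be the law of $y$, and let $Q$ be Wiener measure. We write $\mathbb P,\mathbb E$ for probability and expectation over the latent noises alone. The norm and inner product of $L^2[a,b]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $\|\cdot\|_p$ is the norm of $L^p(Q)$. The exact marginal likelihood of one individual is

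$$
L_\theta=\frac{dP_\theta}{dQ}=\mathbb E\,\ell,\qquad \ell=\exp\Big(\int_a^bS\,dy-\tfrac12\|S\|^2\Big).
$$

With $R_\theta=L_\theta-1$ and $\dot L_\theta=\partial_\theta L_\theta$, define

$$
h(\theta)=\|\sqrt{L_\theta}-1\|_2,\qquad \chi(\theta)=E_Q\frac{R_\theta^2}{L_\theta},\qquad \mathcal I(\theta)=E_Q\frac{\dot L_\theta^2}{L_\theta}.
$$

Thus $\mathcal I$ is the Fisher information of one individual. We call $N=n\chi(\theta_0)$ the *effective sample size*.

### 2.3 The two phases

The moment Lyapunov function of the latent SDE is

$$
\Lambda_\theta(p)=\lim_{t\to\infty}t^{-1}\log\mathbb E|X(t)|^p .
$$

Under our assumptions it is strictly convex and has a minimizer $\bar p>0$. Define the following functions of $\theta$:

$$
\lambda=-\Lambda_\theta(\bar p),\qquad \gamma=-\Lambda_\theta(\bar p\wedge q),\qquad \alpha=1+\frac{2\lambda}{A^2},\qquad \rho=\min\{2\gamma,\ \alpha\lambda\}. \tag{2.2}
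$$

Here $q$ is the order of vanishing of $f$ and $A$ is its saturation level. Note that $0<\gamma\le\lambda$.

We say that $\theta$ is in the *Gaussian phase* if $2\gamma<\alpha\lambda$, in the *Pareto phase* if $2\gamma>\alpha\lambda$, and *critical* otherwise. In the Pareto phase $1<\alpha<2$. Set

$$
(c_\theta,k_\theta)=
\begin{cases}
(\bar p\wedge q,\ 2)&\text{in the Gaussian phase},\\
\big(\bar p\,(2-1/\alpha),\ \alpha(\alpha-1)\big)&\text{in the Pareto phase}.
\end{cases}
$$

## 3. Overview of the main asymptotic results

Assumptions (H1)–(H5) of Section 4 are in force throughout.

### 3.1 The threshold

**Theorem 1.** *Uniformly in $\theta\in\Theta$, both $h^2(\theta)$ and $\chi(\theta)$ equal $e^{-\rho(\theta)a+o(a)}$. If $\theta$ is not critical, then $\mathcal I(\theta)\sim c_\theta^2a^2\chi(\theta)$.*

*For fixed $\theta<\theta'$, the total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ tends to $0$ if $\limsup a^{-1}\log n<\rho(\theta)$, and to $1$ if $\liminf a^{-1}\log n>\rho(\theta)$.*

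### 3.2 Limit experiments at the threshold

For $r>0$ let $\theta(r)=\theta_0-(\log r)/(c_{\theta_0}a)$. Let $\theta(0)$ be any fixed point of $\Theta$ larger than $\theta_0$.

**Theorem 2.** *Suppose that $\theta_0$ is not critical and $N\to N_\infty\in(0,\infty)$. Then the experiments $(P^n_{\theta(r)}:r\ge0)$ converge weakly in the sense of Le Cam. In the Gaussian phase the limit is one normal observation with mean $r\sqrt{N_\infty}$ and variance $1$. In the Pareto phase it is a Poisson process on $(0,\infty)$ with intensity $N_\infty(1+rv)\,\nu(dv)$, where*

$$
\nu(dv)=\frac{v^{-\alpha-1}\,dv}{\Gamma(\alpha-1)\Gamma(2-\alpha)} .
$$

### 3.3 Asymptotic normality of the MLE

**Theorem 3.** *Suppose that $\theta_0$ is not critical and $N\to\infty$, at any rate. Then the model is locally asymptotically normal at $\theta_0$ with rate $\sqrt{n\mathcal I(\theta_0)}\sim c_{\theta_0}a\sqrt N$. Every MLE $\hat\theta$ over $\Theta$ is efficient, and $\sqrt{n\mathcal I(\theta_0)}\,(\hat\theta-\theta_0)$ converges in distribution to the standard normal law.*

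### 3.4 Behaviour of the posterior

**Theorem 4.** *Under the conditions of Theorem 3, the following limits hold in total variation, in $P^n_{\theta_0}$-probability.*

1. *If $\liminf N/\log a>k_{\theta_0}$, the posterior law of $\sqrt{n\mathcal I(\theta_0)}\,(\theta-\hat\theta)$ converges to the standard normal law.*
2. *If $\limsup N/\log a<k_{\theta_0}$, then $\pi(\cdot\mid\mathcal F_{n,a})$ converges to the truncated prior $\pi(\cdot\mid\theta>\theta_0)$.*
3. *With Jeffreys' prior, proportional to $\sqrt{\mathcal I(\theta)}$, in place of $\pi$, the conclusion of part 1 holds whenever $N\to\infty$.*

In case 2 the MLE has error $o_P(1/a)$, yet the posterior learns only a lower bound for $\theta$. The mechanism is that of the paradox of Lindley (1957). All larger values of $\theta$ predict pure noise, and their combined prior mass outweighs the narrow peak of the likelihood.

## 4. Regularity conditions

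### 4.1 Assumption on the observational SDE

**(H1)** The function $f$ is continuous, $0\le f\le A$, and $f(x)\to A$ as $|x|\to\infty$. For some $q>0$ and $C$,

$$
C^{-1}\min(|x|^q,1)\le f(x)\le C\min(|x|^q,1).
$$

### 4.2 Assumptions on the latent SDE

Let $d\tilde X=B_0\tilde X\,dt+\sum_jB_j\tilde X\,d\tilde W_j$. With $\tilde X(0)=x_0$ we have

$$
X(t)=e^{W(t)-(\theta+1/2)t}\tilde X(t). \tag{4.1}
$$

**(H2)** For each real $p$, $t^{-1}\log\mathbb E|\tilde X(t)|^p\to\tilde\Lambda(p)$, uniformly over unit initial vectors. The function $\tilde\Lambda$ is differentiable.

This holds when $d=1$. It also holds when the vector fields induced by $B_1,\dots,B_J$ on projective space satisfy Hörmander's condition (Arnold, Oeljeklaus and Pardoux, 1986). By (4.1),

$$
\Lambda_\theta(p)=\tilde\Lambda(p)+p^2/2-p(\theta+1/2).
$$

**(H3)** $\Theta$ is a compact interval with $\theta_0$ in its interior, and $\Lambda_\theta'(0)<0$ for all $\theta\in\Theta$.

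This is almost sure exponential stability. It follows that $\lambda$, $\gamma$ and $\rho$ are continuous and strictly increasing on $\Theta$, and that $c_\theta$ is continuous in each phase.

### 4.3 Assumptions on the window and the prior

**(H4)** $b=\kappa a$ for a fixed $\kappa\ge3/2$.

**(H5)** The prior $\pi$ has a fixed, continuous, positive density on $\Theta$.

**Example.** Take $d=1$, $B_j=0$, $b_Y(x)=1+|x|^q/(1+|x|^q)$ and $\phi_Y=A$. This is the sigmoid $E_{\max}$ model with noisy first-order elimination. For $q\ge2$ its coefficients satisfy (H1)–(H7) of MB. With $\mu=\theta+1/2$ we have $\Lambda_\theta(p)=p^2/2-\mu p$, and (2.2) becomes (1.1). There is exactly one critical value of $\mu$, and the Pareto phase lies below it. This value is $A$ when $A\le q$, and it tends to $(2+\sqrt2)q$ as $A\to\infty$.

## 5. Asymptotic approximation of the likelihood

### 5.1 Notation

In this section and the supplement, $\theta=\theta_a$ is any sequence in $\Theta$ converging to some $\theta_*$. The objects $S,L,R,h,\chi,\mathcal I$ are evaluated at $\theta_a$. The phase and the quantities $\Lambda,\bar p,\lambda,\gamma,\alpha,\rho$ and $c=c_{\theta_*}$ refer to $\theta_*$. Since the sequence is arbitrary, our conclusions are uniform on $\Theta$, or on compact subsets of a phase when critical points are excluded. We write $o_\delta(1)$ for a quantity that vanishes when first $a\to\infty$ and then $\delta\downarrow0$.

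Fix $p_0$ with $1<p_0<\min\{2,\min_\Theta\alpha\}$, and put

$$
\psi(v)=\min(v^2,|v|^{p_0}),\qquad \Psi=E_Q\psi(R).
$$

We have $\psi(v+v')\le4\psi(v)+4\psi(v')$, and $\psi(v)\le|v|^p$ for $p_0\le p\le2$. Also $h^2\le\Psi$. For functions $F,F'$ of $y$, write

$$
F\approx F'\quad\text{if}\quad E_Q\psi(F-F')=o(\Psi).
$$

Call $\varphi:\mathbb R\to\mathbb R$ *regular* if it is locally Lipschitz, $\varphi(0)=0$, and $|v\varphi'(v)|\le C\psi(v)$ almost everywhere. Separating the cases where $|v'|$ is or is not small relative to $|v|$ gives, for every $\epsilon>0$,

$$
|\varphi(v+v')-\varphi(v)|\le\epsilon\psi(v)+C_\epsilon\psi(v').
$$

Hence, for regular $\varphi$ and fixed $r$,

$$
F\approx rR\quad\Longrightarrow\quad E_Q\varphi(F)=E_Q\varphi(rR)+o(\Psi). \tag{5.1}
$$

A function $\xi=\xi_a$ of the latent noises is *tame* if $|\xi|\le Me^{M|W(b)|/a}$ for a fixed $M$. Put $R[\xi]=\mathbb E[\xi(\ell-1)]$. By (4.1) and Girsanov's theorem,

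$$
L_{\theta+u}=\mathbb E\big[e^{-uW(b)-u^2b/2}\,\ell\big].
$$

This provides a positive version of the likelihood that is smooth in the parameter. It also gives $\mathcal I\le b$ and

$$
R_{\theta+u/a}=R\big[e^{-uW(b)/a-u^2b/(2a^2)}\big],\qquad \dot L=-a\,R[W(b)/a]. \tag{5.2}
$$

For a fixed latent path, $\ell$ is lognormal under $Q$. Minkowski's inequality therefore gives, for $p\ge1$,

$$
\|R[\xi]\|_p\le C_p\,\mathbb E\Big[|\xi|\min(\|S\|,1)\,e^{(p-1)\|S\|^2/2}\Big]. \tag{5.3}
$$

### 5.2 The latent paths that carry the information

Let $\omega_a(t)=a^{-1}(W(at),\log|\tilde X(at)|)$ for $t\in[0,\kappa]$. Let $\tilde\Lambda^*$ be the Legendre transform of $\tilde\Lambda$.

**Lemma 5.** *The paths $\omega_a$ satisfy a large deviation principle in $C([0,\kappa];\mathbb R^2)$ with speed $a$ and good rate function*

$$
\mathcal J(w,m)=\int_0^\kappa\big(\tfrac12\dot w^2+\tilde\Lambda^*(\dot m)\big)\,dt,
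$$

*where $\mathcal J=\infty$ unless the path is absolutely continuous and starts at $0$.*

For $\omega=(w,m)$ put

$$
z(t)=w(t)+m(t)-(\theta_*+1/2)t,\qquad D(\omega)=\min_{1\le t\le\kappa}z(t)^-,
$$

where $z^-=\max(-z,0)$. For $\omega=\omega_a$, the function $z(t)$ differs from $a^{-1}\log|X(at)|$ by a deterministic, uniform $o(1)$.

We also keep track of the energy of the signal. Let

$$
\Xi_a=\big(\omega_a,\ \|S\|^2/(A^2a)\big)\in C([0,\kappa];\mathbb R^2)\times[0,\kappa-1],
$$

and give this space the maximum of the coordinate sup-distances. Call $(\omega,\tau)$ *admissible* if $\tau\le\mathrm{Leb}\{t\in[1,\kappa]:z(t)\ge0\}$. For admissible points define

$$
\mathcal K(\omega,\tau)=\max_{p_0\le p\le2}\Big\{p\big(\mathcal J(\omega)+qD(\omega)\big)-\tfrac12p(p-1)A^2\tau\Big\},
$$

and set $\mathcal K=\infty$ elsewhere. Let $\omega^{p,t}$ be the path from $0$ with velocity $(p,\tilde\Lambda'(p))$ before time $t$ and $(0,\tilde\Lambda'(0))$ afterwards.

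**Lemma 6.** *We have $\mathcal K\ge\rho$. If $\theta_*$ is not critical, the inequality is strict except at one point $\Xi_*=(\omega_*,\tau_*)$. In the Gaussian phase, $\tau_*=0$ and $\omega_*=\omega^{\bar p\wedge q,1}$. In the Pareto phase, $\tau_*=1-1/\alpha$, $\omega_*=\omega^{\bar p,1+\tau_*}$ and $\mathcal J(\omega_*)=\lambda(1+\tau_*)$.*

In both phases the first coordinate of $\omega_*(\kappa)$ equals $c$.

**Lemma 7.** *Let $\xi$ be tame, and suppose that $\mathcal K>x$ at every point of a closed set $\mathcal C$. Then, for some $\epsilon>0$ and all large $a$,*

$$
E_Q\psi\big(R[\xi1_{\Xi_a\in\mathcal C}]\big)\le e^{-(x+\epsilon)a}.
$$

**Lemma 8.** *We have $h^2\ge e^{-\rho a-o(a)}$.*

**Lemma 9.** *(i) For all $\epsilon,M>0$, $Q(L<1-\epsilon)=O(e^{-Ma})$. For each real $r$, $E_QL^r\le e^{C_ra}$.*

*(ii) If $\xi$ is a fixed linear combination of $1$ and $W(b)/a$, then*

$$
E_Q\big[R[\xi]^2/L\big]\le C\,E_Q\psi(R[\xi])+o(\Psi).
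$$

Apply Lemma 7 to the whole space with $x\uparrow\rho$. Together with Lemmas 8 and 9 and the inequality $h^2\le\chi$, this gives, for every $\theta_*$,

$$
h^2,\ \chi,\ \Psi=e^{-\rho a+o(a)},\qquad \mathcal I\le e^{-\rho a+o(a)}. \tag{5.4}
$$

### 5.3 Replacing latent variables by constants

For the rest of this section $\theta_*$ is not critical. Let $G_\delta$ be the event that $\Xi_a$ lies in the open ball of radius $\delta$ about $\Xi_*$. By Lemmas 6 and 7 and (5.4),

$$
R[\xi1_{G_\delta^c}]\approx0\qquad\text{for every tame }\xi\text{ and every }\delta>0. \tag{5.5}
$$

In the Pareto phase, $\mathbb P(G_\delta)^2=o(\Psi)$ for small $\delta$, because $2\mathcal J(\omega_*)>2\lambda>\rho$. Hence

$$
U:=\mathbb E[\ell\,1_{G_\delta}]\approx R. \tag{5.6}
$$

In the Gaussian phase put $V=R[1_{G_\delta}]$. On $G_\delta$ we have $\|S\|^2\le A^2\delta a$ and $\|S\|\le e^{-(qD(\omega_*)-o_\delta(1))a}$. Lemmas 5 and 6 and (5.3) give $\|V\|_3\le e^{-(\gamma-o_\delta(1))a}$. So, for small $\delta$,

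$$
V\approx R,\qquad E_Q|V|^3=o(\Psi). \tag{5.7}
$$

**Proposition 10.** *If $\xi$ is tame and $\sup_{G_\delta}|\xi-\xi_*|=o_\delta(1)$ for a constant $\xi_*$, then $R[\xi]\approx\xi_*R$.*

**Proof.** By linearity we may take $\xi_*=0$. Given $\epsilon\in(0,1)$, choose a small $\delta$ such that $|\xi|\le\epsilon$ on $G_\delta$ for large $a$. By (5.5), it suffices to show that $E_Q\psi(R[\xi1_{G_\delta}])\le\epsilon(4+o(1))\Psi$.

In the Pareto phase, $|R[\xi1_{G_\delta}]|\le\epsilon(U+\mathbb P(G_\delta))$ and $U+\mathbb P(G_\delta)\approx R$. This gives the claim.

In the Gaussian phase, let a prime denote an independent copy of the latent noises. Then $E_Q[(\ell-1)(\ell'-1)]=e^{\langle S,S'\rangle}-1$, which is nonnegative because $f\ge0$. Therefore

$$
\|R[\xi1_{G_\delta}]\|_2^2\le\epsilon^2\|V\|_2^2\le\epsilon^2\big(E_Q\psi(V)+E_Q|V|^3\big),
$$

and (5.7) gives the claim. ∎

### 5.4 The distribution of the likelihood ratio

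Call $\varphi$ a *test function* if it is continuous on $(-1,\infty)$, the ratio $\varphi(v)/v^2$ has a finite limit at $0$, and

$$
|\varphi(v)|\le C\psi(v)\ \ (v\ge-\tfrac12),\qquad |\varphi(v)|\le C/(1+v)\ \ (v<-\tfrac12).
$$

Put $\nu(\varphi)=\lim_{v\to0}\varphi(v)/v^2$ in the Gaussian phase, and $\nu(\varphi)=\int_0^\infty\varphi\,d\nu$ in the Pareto phase.

**Proposition 11.** *We have $\chi\asymp h^2\asymp\Psi$. For every test function, $E_Q\varphi(R)/\chi\to\nu(\varphi)$.*

**Proof.** The measures $\sigma_a(dv)=\psi(v)\,Q(R\in dv)/\Psi$ are probability measures on the compact interval $[-1,\infty]$. Let $\sigma$ be a subsequential weak limit. By Lemma 9(i), it does not charge $[-1,0)$.

In the Gaussian phase, apply (5.1) and (5.7) to the regular function $\psi(v)\min(|v|,1)\le|v|^3$. This gives $\int\min(|v|,1)\,d\sigma=0$, so $\sigma$ is the unit mass at $0$.

In the Pareto phase we identify $\sigma$ in three steps. Put

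$$
S_*=A\,1_{[a,(1+\tau_*)a]},\qquad s^2=\|S_*\|^2=A^2\tau_*a,\qquad \zeta=s^{-2}\int_a^b S_*\,dy .
$$

Under $Q$, $\zeta$ is centred normal with variance $s^{-2}$. From the definitions,

$$
\rho a=\tfrac12\alpha^2s^2,\qquad \lambda(1+\tau_*)a=(\alpha-\tfrac12)s^2. \tag{5.8}
$$

*Step 1: the informative records have $\zeta$ close to $\alpha$.* For $\omega_*$ we have $z(t)=\Lambda'(0)(t-1-\tau_*)_+$. On $G_\delta$, the signal is therefore exponentially small after time $(1+\tau_*+o_\delta(1))a$, while its energy is $s^2+o_\delta(1)a$. Since $(A-S)^2\le A^2-S^2$, it follows that

$$
\sup_{G_\delta}\|S-S_*\|^2=o_\delta(1)\,a. \tag{5.9}
$$

For $p\in\{p_0,2\}$ and a latent path in $G_\delta$,

$$
E_Q\big[\ell^pe^{(\alpha-p)s^2\zeta}\big]
=e^{\frac12\|pS+(\alpha-p)S_*\|^2-\frac p2\|S\|^2}
=e^{\frac12(\alpha^2-p)s^2+o_\delta(1)a}.
$$

Also $\mathbb P(G_\delta)\le e^{-(\alpha-1/2)s^2+o_\delta(1)a}$. Minkowski's inequality and (5.8) now give

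$$
E_Q\big[U^pe^{(\alpha-p)s^2(\zeta-\alpha)}\big]\le e^{-\rho a+o_\delta(1)a}.
$$

Fix $\eta>0$. Use $p=p_0$ on $\{\zeta>\alpha+\eta\}$ and $p=2$ on $\{\zeta<\alpha-\eta\}$. As $p_0<\alpha<2$, we get $E_Q[\psi(U);|\zeta-\alpha|>\eta]=o(\Psi)$ when $\delta$ is small enough. By (5.6), the same holds with $R$ in place of $U$. In fact, for each fixed $t$,

$$
E_Q\big[\psi(R)(1+e^{t\zeta});\ |\zeta-\alpha|>\eta\big]=o(\Psi). \tag{5.10}
$$

Indeed, the extra factor is bounded on $\{|\zeta|\le M\}$. By Cauchy–Schwarz and Lemma 9(i), the event $\{|\zeta|>M\}$ contributes at most $e^{Ca-M^2s^2/8}$, and $M$ can be taken large.

*Step 2: a scaling relation.* Let $R^{(t)}$ be $R$ evaluated after adding the drift $tS_*/s^2$ to $y$. This shift multiplies $\ell$ by $e^{t\beta}$, where $\beta=\langle S,S_*\rangle/s^2\in[0,1]$. Hence

$$
R^{(t)}=R[e^{t\beta}]+\mathbb E(e^{t\beta}-1).
$$

Since $f(x)\le C|x|^{\bar p\wedge q}$, the last term is at most $e^{-\gamma a+o(a)}$ in absolute value. Its square is $o(\Psi)$ because $2\gamma>\rho$. By (5.9) and Proposition 10, $R^{(t)}\approx e^tR$.

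For regular $\varphi$, we now apply (5.1), the Cameron–Martin formula and (5.10), in that order:

$$
\begin{aligned}
E_Q\varphi(e^tR)&=E_Q\big[\varphi(R)\,e^{t\zeta-t^2/(2s^2)}\big]+o(\Psi)\\
&=e^{\alpha t}E_Q\varphi(R)+o(\Psi).
\end{aligned} \tag{5.11}
$$

*Step 3: identification of $\sigma$.* Take $\varphi\in C_c^1(0,\infty)$ in (5.11). This shows that $v^\alpha\sigma(dv)/\psi(v)$ is dilation invariant on $(0,\infty)$. On that interval, $\sigma$ is therefore a multiple of $\psi(v)v^{-\alpha-1}dv$.

Next take $\varphi=\psi$. The ratio $\psi(e^tv)/\psi(v)$ is continuous on $[-1,\infty]$, with value $e^{2t}$ at $0$ and $e^{p_0t}$ at $\infty$. Hence

$$
(e^{2t}-e^{\alpha t})\,\sigma\{0\}+(e^{p_0t}-e^{\alpha t})\,\sigma\{\infty\}=0\qquad\text{for all }t.
$$

Both atoms must vanish, which determines $\sigma$.

Thus $\sigma_a$ converges in both phases. For a test function, $\varphi/\psi$ is bounded on $[-1/2,\infty)$ and is $\sigma$-almost everywhere continuous. The event $\{R<-1/2\}$ contributes $o(\Psi)$ by Lemma 9(i). So $E_Q\varphi(R)/\Psi\to\int(\varphi/\psi)\,d\sigma$. The choices $\varphi=v^2/(1+v)$ and $\varphi=(\sqrt{1+v}-1)^2$ show that $\chi/\Psi$ and $h^2/\Psi$ have positive limits. The normalization follows from $\nu(v^2/(1+v))=1$. ∎

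## 6. The threshold and the limit experiments

### 6.1 Proof of Theorem 1

The first assertion is (5.4). For the second, Proposition 10 gives $R[W(b)/a-c]\approx0$. By (5.2), Lemma 9(ii) and Proposition 11,

$$
\big\|(\dot L+caR)/\sqrt L\big\|_2=o(a\sqrt\chi). \tag{6.1}
$$

Hence $\mathcal I\sim c^2a^2\chi$.

If $\theta<\theta'$, then $h(\theta')=o(h(\theta))$ because $\rho$ is strictly increasing. By the triangle inequality, $\|\sqrt{L_\theta}-\sqrt{L_{\theta'}}\|_2\sim h(\theta)$. The Hellinger affinity of the product laws is therefore $\exp\{-(\frac12+o(1))nh^2(\theta)\}$, which proves the last assertion. ∎

**Remark.** Observing forever does not lower the threshold. By convexity, replacing the record after time $b$ by pure noise costs at most $\frac12\int_b^\infty\mathbb ES^2\,dt\le e^{-\gamma b+o(b)}$ in relative entropy per individual. For $\kappa=3$ this is exponentially smaller than $e^{-\rho a}$.

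### 6.2 Proof of Theorem 2

Write $R=R_{\theta_0}$, and note that $n\Psi=O(1)$. For $r>0$, (5.2) and Proposition 10 give $R_{\theta(r)}\approx rR$. On the event $\{1+rR\ge1/2\}$,

$$
\big(\sqrt{L_{\theta(r)}}-\sqrt{1+rR}\big)^2\le2\psi(R_{\theta(r)}-rR).
$$

By Lemma 9(i), the complementary event is negligible, and $E_Q(1+rR)_+=1+o(\Psi)$.

Let $P^{(r)}$ have $Q$-density proportional to $(1+rR)_+$. Its squared Hellinger distance from $P_{\theta(r)}$ is then $o(1/n)$, so the two product laws merge in total variation. The same is true for $r=0$, by Theorem 1.

Weak convergence of experiments is equivalent to convergence of their Hellinger transforms (Strasser, 1985). Take finitely many $r_j\ge0$ and weights $t_j>0$ with sum $1$. Then

$$
\varphi(v)=\sum_jt_j(1+r_jv)-\prod_j(1+r_jv)_+^{t_j}
$$

is a test function. Since $E_QR=0$, the Hellinger transform of the product laws $(P^{(r_j)})^n$ is

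$$
\big(1-E_Q\varphi(R)+o(\Psi)\big)^n\longrightarrow e^{-N_\infty\nu(\varphi)}.
$$

In the Pareto phase this is the transform of the stated Poisson experiment. In the Gaussian phase $2\nu(\varphi)=\sum t_jr_j^2-(\sum t_jr_j)^2$, which gives the transform of the stated Gaussian shift. ∎

## 7. Asymptotic normality of the maximum likelihood estimator

We follow the method of Ibragimov and Has'minskii (1981). The information varies exponentially with $\theta$, so we measure distances in $\Theta$ by Fisher length. Put

$$
\bar L_\theta=\prod_{i=1}^nL_\theta(y_i),\qquad Z(\theta)=\bar L_\theta/\bar L_{\theta_0},\qquad H(\theta)=\sqrt n\,h(\theta).
$$

Then $H_0:=H(\theta_0)\asymp\sqrt N$. For an interval $\Theta'$, let $l(\Theta')=\frac12\int_{\Theta'}\sqrt{n\mathcal I}\,d\theta$. Probabilities in this section and the next refer to $P^n_{\theta_0}$ unless stated otherwise.

### 7.1 Geometry of the model

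Fix a compact interval $\mathcal N\subset\Theta$ that lies in one phase and has $\theta_0$ in its interior. By (6.1), uniformly on $\mathcal N$,

$$
2\,\partial_\theta\sqrt{L_\theta}=-c_\theta a\big(L_\theta^{1/2}-L_\theta^{-1/2}\big)+o(ah(\theta))\quad\text{in }L^2(Q). \tag{7.1}
$$

Multiplying by $\sqrt{L_\theta}-1$ and integrating gives

$$
\partial_\theta h^2=-c_\theta a\,E_Q\big[(\sqrt{L_\theta}-1)^2(1+L_\theta^{-1/2})\big]+o(ah^2).
$$

The expectation lies between $h^2$ and $\chi$. Hence, uniformly on $\mathcal N$,

$$
-H'(\theta)\asymp aH(\theta)\asymp\sqrt{n\mathcal I(\theta)}. \tag{7.2}
$$

### 7.2 Tails of the likelihood

**Lemma 12.** *If $(H-H_0)^2\ge x\ge0$ on an interval $\Theta'$, then*

$$
P\Big(\sup_{\Theta'}Z>4e^{-x/6}\Big)\le3(1+l(\Theta'))\,e^{-x/12}.
$$

**Proof.** By the triangle inequality, $n\|\sqrt{L_\theta}-\sqrt{L_{\theta_0}}\|_2^2\ge x$ on $\Theta'$, so $E\sqrt{Z(\theta)}\le e^{-x/2}$. Also $E(\partial_\theta\sqrt Z)^2=n\mathcal I/4$.

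Write $l=l(\Theta')$, and cut $\Theta'$ into $m=\lceil(1+l)e^{x/4}\rceil$ pieces of Fisher length $l/m$. The oscillation of $\sqrt Z$ on each piece has $L^2$ norm at most $l/m$. Apply Markov's inequality at level $e^{-x/12}$ to one value of $\sqrt Z$ in each piece and to each oscillation. The resulting bound is $me^{-5x/12}+l^2e^{x/6}/m$, which is at most the stated one. ∎

Let $\Theta_-$ and $\Theta_+$ be the parts of $\Theta$ to the left and right of $\mathcal N$. For $j\ge1$ let

$$
\Theta_j=\{\theta\in\mathcal N:\ j\le|H(\theta)-H_0|\le j+1\}.
$$

By (7.2), each $\Theta_j$ consists of at most two intervals, of Fisher length bounded uniformly in $j$ and $a$. By (5.4), the strict monotonicity of $\rho$ and the bound $\mathcal I\le b$, there is $\epsilon>0$ such that

$$
\sup_{\Theta_+}H+l(\Theta_+)\le\sqrt Ne^{-\epsilon a},\qquad
\inf_{\Theta_-}H\ge\sqrt Ne^{\epsilon a},\qquad
l(\Theta_-)\le\sqrt Ne^{Ca}. \tag{7.3}
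$$

Apply Lemma 12 to these sets, decreasing $\epsilon$ if necessary. With probability tending to $1$ as $a\to\infty$ and then $M\to\infty$,

$$
\sup_{\Theta_j}Z\le4e^{-j^2/6}\ \ (j\ge M),\qquad
\sup_{\Theta_+}Z\le e^{-\epsilon N},\qquad
\sup_{\Theta_-}Z\le\exp(-Ne^{\epsilon a}). \tag{7.4}
$$

### 7.3 Proof of Theorem 3

Let $u=\sqrt{n\mathcal I(\theta_0)}\,(\theta-\theta_0)$. For bounded $u$ we have $a|\theta-\theta_0|=O(N^{-1/2})\to0$. By (7.2), uniformly for such $\theta$,

$$
h(\theta)\sim h(\theta_0),\qquad \|L_\theta^{1/2}-L_{\theta_0}^{1/2}\|_2=o(h(\theta_0)).
$$

By Lemma 9(i), the second estimate also holds for the powers $-1/2$. So (7.1) gives

$$
\big\|\partial_\theta\sqrt{L_\theta}-\partial_\theta\sqrt{L_{\theta_0}}\big\|_2=o\big(\sqrt{\mathcal I(\theta_0)}\big). \tag{7.5}
$$

Let $g=\dot L_{\theta_0}/(L_{\theta_0}\sqrt{\mathcal I(\theta_0)})$ be the standardized score. Integrating (7.5),

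$$
\big\|\sqrt n\,(\sqrt{L_\theta}-\sqrt{L_{\theta_0}})-\tfrac12u\,g\sqrt{L_{\theta_0}}\big\|_2\to0 .
$$

We have $|R/L|\le1$ on $\{L\ge1/2\}$. By (6.1) and Lemma 9(i), $g$ is therefore within $o(1)$ in $L^2(P_{\theta_0})$ of a function bounded by $O(\sqrt{n/N})=o(\sqrt n)$. So $g$ satisfies Lindeberg's condition.

These two facts are the hypotheses of Le Cam's expansion for triangular arrays; the proof is that of Theorem 7.2 in van der Vaart (1998). For each fixed $u$ we obtain

$$
\log Z=u\Delta-u^2/2+o_P(1),\qquad \Delta=n^{-1/2}\sum_ig(y_i), \tag{7.6}
$$

and $\Delta$ is asymptotically standard normal. On bounded sets of $u$, (7.5) gives $E(\sqrt{Z(u)}-\sqrt{Z(u')})^2\le C|u-u'|^2$. By Kolmogorov's tightness criterion, (7.6) holds uniformly on such sets.

On $\mathcal N\cap\{H\ge H_0/2\}$, (7.2) shows that $|dH/du|$ is bounded below by a positive constant. Since $H_0\to\infty$, the set $\mathcal N\cap\{|H-H_0|\le M\}$ is eventually contained in $\{|u|\le CM\}$. As $Z(\theta_0)=1$, (7.4) shows that the maximizer $\hat u$ is $O_P(1)$. Then (7.6) gives $\hat u=\Delta+o_P(1)$. ∎

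## 8. Asymptotic posterior normality and its failure

**Proof of Theorem 4.** The posterior density is proportional to $Z\pi$. Let

$$
\Theta^{(1)}=\Theta_-\cup\big(\mathcal N\cap\{H\ge H_0/2\}\big).
$$

Each $\Theta_j\cap\Theta^{(1)}$ has bounded length in the variable $u$. By (7.4) and (7.6),

$$
\int\Big|1_{\Theta^{(1)}}\,Z\,\frac{\pi}{\pi(\theta_0)}-e^{u\Delta-u^2/2}\Big|\,du\longrightarrow0
$$

in probability. So the posterior conditioned on $\Theta^{(1)}$ has the normal limit of part 1. Moreover, $\int_{\Theta^{(1)}}Z\pi\,d\theta$ has exact order $1/(a\sqrt N)$ in probability.

On the interval $\Theta\setminus\Theta^{(1)}$, Lemma 12 gives $\sup Z\le e^{-\epsilon N}$ with probability tending to $1$, for some $\epsilon>0$. This proves part 1 when $N/\log a\to\infty$. By passing to subsequences, we may now assume that $N=O(\log a)$.

*The height of the peak.* Apply Proposition 11 to $\varphi(v)=(1+v)\log(1+v)-v$. In the Gaussian phase $\nu(\varphi)=1/2$. In the Pareto phase, two integrations by parts give $\nu(\varphi)=1/(\alpha(\alpha-1))$. So $\log\bar L_{\theta_0}$ has mean $(1+o(1))N/k_{\theta_0}$. The test function $(1+v)\log^2(1+v)$ shows that its variance is $O(N)$. Hence

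$$
\log\bar L_{\theta_0}=(1+o_P(1))\,N/k_{\theta_0}. \tag{8.1}
$$

In particular, for some $C_1>0$ we have $\bar L_{\theta_0}\le a^{C_1}$ with probability tending to $1$.

*The plateau.* Let $\Theta^{(3)}=\{\theta\in\Theta:\theta\ge\theta_0+C_2a^{-1}\log a\}$. By (7.2) and (7.3), we can choose $C_2$ so that

$$
\sup_{\Theta^{(3)}}H+l(\Theta^{(3)})\le a^{-C_1}.
$$

Under $Q^n$, the variable $\sqrt{\bar L_\theta}-1$ has $L^2$ norm at most $H(\theta)$, and its derivative has norm $\frac12\sqrt{n\mathcal I(\theta)}$. Therefore

$$
E_{Q^n}\sup_{\Theta^{(3)}}\big(\sqrt{\bar L_\theta}-1\big)^2\le a^{-2C_1}.
$$

Changing measure on the event $\{\bar L_{\theta_0}\le a^{C_1}\}$ shows that the supremum tends to $0$ in $P^n_{\theta_0}$-probability too. Thus, uniformly on $\Theta^{(3)}$,

$$
Z=(1+o_P(1))/\bar L_{\theta_0}. \tag{8.2}
$$

*Comparison.* Let $\Theta^{(2)}$ be the interval between $\Theta^{(1)}$ and $\Theta^{(3)}$. The integrals of $Z\pi$ over $\Theta^{(1)}$, $\Theta^{(2)}$ and $\Theta^{(3)}$ are, respectively,

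$$
\text{of exact order }\frac1{a\sqrt N},\qquad O_P\Big(\frac{e^{-\epsilon N}\log a}{a}\Big),\qquad e^{-(1+o_P(1))N/k_{\theta_0}} .
$$

If $\liminf N/\log a>k_{\theta_0}$, the first dominates, which proves part 1. If $\limsup N/\log a<k_{\theta_0}$, the third dominates, and (8.2) proves part 2.

For part 3, replace $\pi(\theta)\,d\theta$ by $\sqrt{n\mathcal I(\theta)}\,d\theta$. By (7.5), this measure equals $(1+o(1))\,du$ for bounded $u$. It gives uniformly bounded mass to the sets $\Theta_j$, and (7.3) bounds its mass on $\Theta_\pm$. So (7.4) and (7.6) give the normal limit on all of $\Theta$. ∎

## 9. Summary and discussion

Almost sure stability depends only on the slope of the moment Lyapunov function at zero. The information that remains after a delay depends on its values at $\bar p$ and $\bar p\wedge q$. In the Pareto phase, the informative individuals are those whose response stays near saturation until time $(2-1/\alpha)a$.

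The divergence rate in MB contains a contribution from the latent drift that is proportional to the length of the window. By Theorem 1, the exact marginal likelihood of (2.1) has no such contribution. We have not used the likelihood approximations of that paper. In our model, inference on the latent drift requires $n$ to grow exponentially with $a_T$.

The results have limits. We determine $\chi$ only to exponential order, although the ratios in Theorems 1–4 are exact. Theorems 2–4 exclude critical parameters, and Theorem 4 leaves open the case $N\sim k_{\theta_0}\log a$. The response function is assumed known and nonnegative. For nonlinear latent SDEs, the behaviour away from the equilibrium can change the survival rate, so we do not expect the linearization alone to determine $\rho$.

## Supplementary Material

### S-1. Proof of Lemma 5

Fix times $0=t_0<\dots<t_k\le\kappa$. By the Markov property, linearity and the uniformity in (H2),

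$$
a^{-1}\log\mathbb E\prod_j\Big(\frac{|\tilde X(at_j)|}{|\tilde X(at_{j-1})|}\Big)^{p_j}\longrightarrow\sum_j(t_j-t_{j-1})\tilde\Lambda(p_j).
$$

The limit is finite and differentiable, and $W$ is independent of $\tilde X$. The Gärtner–Ellis theorem gives the finite-dimensional large deviation principles. By Itô's formula, $\log|\tilde X|$ has bounded drift and diffusion coefficients, so $\omega_a$ is exponentially tight in the uniform topology. The Dawson–Gärtner theorem and the inverse contraction principle now give the lemma, exactly as in the proof of Mogulskii's theorem (Dembo and Zeitouni, 1998, Section 5.1). ∎

### S-2. Proof of Lemma 6

Fenchel's inequality gives

$$
\tfrac12\dot w^2+\tilde\Lambda^*(\dot m)\ge p\dot z-\Lambda(p),
$$

with equality exactly when $(\dot w,\dot m)=(p,\tilde\Lambda'(p))$. Use this with $p$ before time $t$ and with $0$ afterwards. We get

$$
\mathcal J(\omega)\ge pz(t)-t\Lambda(p),\qquad\text{with equality if and only if }\omega=\omega^{p,t}. \tag{S.1}
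$$

*The case $\tau=0$.* Choose $t\in[1,\kappa]$ attaining $D(\omega)$, and take $p=\bar p\wedge q$. Then

$$
\mathcal J+qD\ge pz(t)+qz(t)^-+\gamma t\ge\gamma t.
$$

So $\mathcal K\ge2\gamma$, and equality requires $t=1$ and $\omega=\omega^{\bar p\wedge q,1}$.

*The case $\tau>0$.* Admissibility gives a time $t\ge1+\tau$ with $z(t)\ge0$. By (S.1) with $p=\bar p$, we have $\mathcal J\ge\lambda(1+\tau)$, and equality requires $\omega=\omega^{\bar p,1+\tau}$. Since $2\lambda=(\alpha-1)A^2$,

$$
\mathcal K\ge\max_{p_0\le p\le2}K(p),\qquad K(p)=p\big[\lambda+\tfrac12(\alpha-p)A^2\tau\big].
$$

If $\alpha>2$, then $K(2)>2\lambda\ge\rho$. If $\alpha\le2$, then $K(\alpha)=\alpha\lambda\ge\rho$, with strict inequality in the Gaussian phase.

In the Pareto phase, $\alpha$ is interior to $[p_0,2]$ and $K'(\alpha)=\lambda-\alpha A^2\tau/2$. So $\max K>\rho$ unless $\tau=2\lambda/(\alpha A^2)=1-1/\alpha$. This value is less than $1/2\le\kappa-1$. Combining the two cases proves the lemma. ∎

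### S-3. Proof of Lemma 7

Consider a point $(\omega,\tau)\in\mathcal C$ with $\mathcal J(\omega)<\infty$. Let $G$ be any event on which $\Xi_a$ is within $\delta$ of this point.

Suppose first that the point is not admissible. Choose $\delta$ such that

$$
\mathrm{Leb}\{t\in[1,\kappa]:z(t)\ge-4\delta\}<\tau-2\delta.
$$

On $G$, and outside this set of times, $|X(at)|\le e^{-\delta a}$ for large $a$. This forces $\|S\|^2/(A^2a)<\tau-\delta$, so $G$ is eventually empty.

Suppose next that the point is admissible. On $G$ the weight $\xi$ is bounded, and

$$
\|S\|^2\le A^2(\tau+\delta)a,\qquad \|S\|\le e^{-(qD(\omega)-o_\delta(1))a}.
$$

By Lemma 5 and lower semicontinuity, $\mathbb P(G)\le e^{-(\mathcal J(\omega)-o_\delta(1))a}$. Use (5.3) with the $p$ that attains $\mathcal K(\omega,\tau)$. This gives

$$
E_Q\psi(R[\xi1_G])\le e^{-(\mathcal K(\omega,\tau)-o_\delta(1))a},
$$

and the rate exceeds $x$ for small $\delta$.

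The set $\mathcal C\cap\{\mathcal J\le M\}$ is compact, so finitely many of these open balls cover it. The uncovered part $\mathcal C'$ of $\mathcal C$ is closed. Its projection on path space is also closed, and $\mathcal J>M$ there. So $\mathbb P(\Xi_a\in\mathcal C')\le e^{-Ma+o(a)}$. Since $\mathbb E\xi^2=O(1)$, (5.3) and Cauchy–Schwarz give

$$
\|R[\xi1_{\Xi_a\in\mathcal C'}]\|_2^2\le e^{(A^2\kappa-M+o(1))a}.
$$

Take $M>x+A^2\kappa$. Partition $\mathcal C$ into $\mathcal C'$ and subsets of the finitely many balls, and add the estimates. ∎

### S-4. Proof of Lemma 8

For the path $\omega^{\bar p\wedge q,1}$ we have $z(1)=\Lambda'(\bar p\wedge q)$. This is nonpositive, and it is zero if $\bar p\le q$. By (S.1), $\mathcal J+qz(1)^-=\gamma$ for this path. The lower bound in Lemma 5, together with (H1), gives

$$
\mathbb E\int_a^{a+1}S\,dt\ge e^{-\gamma a-o(a)}.
$$

Let $\Phi$ be the standard normal distribution function. Since $0\le S\le A$,

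$$
h\ge P_\theta(y(a+1)>0)-\tfrac12=\mathbb E\,\Phi\Big(\int_a^{a+1}S\,dt\Big)-\tfrac12\ge e^{-\gamma a-o(a)}.
$$

This proves the lemma outside the Pareto phase.

In the Pareto phase, use $S_*$, $s$, $\zeta$ and the algebraic identities (5.8). Add $\epsilon t$ to the first coordinate of $\omega_*$. The new path has $z\ge\epsilon$ on $[1,1+\tau_*]$, and its rate tends to $\lambda(1+\tau_*)$ as $\epsilon\downarrow0$. When $\omega_a$ is within $\epsilon/4$ of it, $S\to A$ uniformly on $[a,(1+\tau_*)a]$. Given such a latent path, $\zeta$ is normal with mean $1+o(1)$ and variance $s^{-2}$. Hence, for $x>\alpha$,

$$
P_\theta(\zeta>x)\ge e^{-[\alpha-\frac12+\frac12(x-1)^2]s^2-o(a)}=e^{-\frac12x^2s^2+(x-\alpha)s^2-o(a)}.
$$

On the other hand, $Q(\zeta>x)\le e^{-x^2s^2/2}$. For large $a$ it follows that

$$
h^2\ge\Big(\sqrt{P_\theta(\zeta>x)}-\sqrt{Q(\zeta>x)}\Big)^2\ge e^{-x^2s^2/2}.
$$

Let $x\downarrow\alpha$ and use (5.8). ∎

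### S-5. Proof of Lemma 9

(i) The only zero of $\mathcal J$ has $z(t)=\Lambda'(0)t$, and $\Lambda'(0)<0$. So for some $\eta>0$, the event $G=\{\|S\|\le e^{-\eta a}\}$ has probability tending to $1$. Now $L\ge\mathbb P(G)+R[1_G]$, and (5.3) gives $\|R[1_G]\|_p\le C_pe^{-\eta a}$ for every $p$. Markov's inequality proves the first claim. The second follows from Jensen's inequality and $E_Q\ell^r=e^{r(r-1)\|S\|^2/2}$.

(ii) Put $F=R[W(b)/a]/L$. This is the conditional expectation of $W(b)/a$ given $y$ under $P_\theta$. By Jensen's inequality,

$$
E_Q\big[L\,e^{aF^2/(4\kappa)}\big]\le\sqrt2. \tag{S.2}
$$

The ratio $R[\xi]/L$ is a fixed linear combination of $F$ and $R/L$. On $\{L\ge1/2,\ |F|\le M\}$ it is bounded, so there

$$
R[\xi]^2/L\le\min\big(2R[\xi]^2,\ C_M|R[\xi]|\big)\le C_M'\,\psi(R[\xi]).
$$

Elsewhere use $R[\xi]^2/L\le C(F^2L+L+1/L)$. By (S.2) and part (i), the integral of this bound over the remaining set is $O(e^{-M^2a/(5\kappa)})$. By Lemma 8, this is $o(\Psi)$ for large $M$. ∎
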